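\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\OPT}{\mathsf{OPT}}
\newcommand{\LIN}{\mathsf{LIN}}
\newcommand{\FAS}{\mathsf{FAS}}
\newcommand{\PAR}{\mathsf{PAR}}
\DeclareMathOperator{\viol}{viol}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\dis}{dis}
\DeclareMathOperator{\sign}{sign}

\title{The Price of Linear Rewards in Alignment}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A reward model aggregates the preferences of many annotators. In the linear social choice model, the majority of linear voters can produce a ranking that no linear reward induces. \citet{nasipuri} repair this with a slack for each candidate, but a slack cannot be evaluated on unseen responses. We ask how much is lost by doing without it. For Gaussian features, and more generally for smooth, strongly log-concave features, we prove that the loss is a constant factor. Some linear reward violates at most $C$ times as many majority comparisons as the best reward of any form, where $C$ depends on neither the dimension nor the voters. This reward can be taken to be a nonnegative combination of the voters' rewards, so it is Pareto optimal on every pair. We give a polynomial-time, Pareto optimal rule whose violation rate, on seen and unseen responses, is at most a constant times the density of a minimum feedback arc set, plus a sampling error. For arbitrary voters, we show that Condorcet cycles and four-point parallelograms determine the distance to linear realizability up to a constant factor. Smoothness matters: there are log-concave features on which a nonlinear reward is almost perfect while every linear reward is almost as bad as a coin toss.
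\end{abstract}

\section{Introduction}
Aligning a language model with human feedback requires turning the comparisons of many annotators into one reward. Social choice theory suggests two requirements. The reward should follow the annotators when they are unanimous, which is Pareto optimality (PO). It should also follow the majority when the majority is transitive, which is pairwise majority consistency (PMC).

\citet{ge} showed that these requirements become difficult when the reward must be linear in a fixed feature representation. Standard loss-based rules fail both, and the majority ranking need not be linear even if every voter is. \citet{nasipuri} recover the axioms by adding a slack to the reward of each candidate. Their reward obeys every majority comparison outside a feedback arc set, and some feedback arc set must be given up by any reward. However, only its linear part can be deployed. They therefore ask for an efficient way to find a linear reward with the fewest PO and majority violations. They propose an integer program and a linear relaxation, with no approximation guarantee for the latter.

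Behind this lies the question of how many violations are due to linearity at all, as opposed to Condorcet cycles. We show that when the features are drawn from a well-conditioned distribution, the cycles account for a constant fraction of them, in every dimension.

\subsection{The Linear Social Choice Model}
Each of $m$ candidates $a$ has a feature vector $x_a\in\R^d$. A reward is a measurable function $r:\R^d\to\R$, and the linear rewards are $r_\theta(x)=\ip{\theta}{x}$. There are $n$ voters, with $n$ odd. The voters are \emph{linear} if voter $i$ ranks by $r_{\theta_i}$ for some $\theta_i\ne0$. We write $x\succ y$ when a majority prefers $x$ to $y$. An aggregation rule sees the features and the voters' strict rankings of the candidates, but not the vectors $\theta_i$.

\begin{example}
Let the voters be the three coordinate vectors of $\R^3$, and let $x_a=(-6,3,3)$, $x_b=(2,-4,2)$, $x_c=(1,1,-2)$ and $x_o=0$. The majority is transitive, with $a\succ b\succ c\succ o$. Since $x_a/3+x_b/2+x_c=0$, no linear reward puts $o$ strictly last. A reward with slack, $\ip{\theta}{x_a}+\varepsilon_a$, can induce any ranking, including this one.
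\end{example}

To speak of unseen responses, we let the features be independent draws from a distribution $\mu$. The voters are fixed and otherwise arbitrary.

\subsection{Our Contributions}
(i) For well-conditioned $\mu$ and any linear voters, some nonnegative combination of the voters' rewards is within a constant factor of the best of \emph{all} rewards in majority violations (Theorem~\ref{thm:main}). For Gaussian features the constant is universal. A weaker bound, also free of the dimension, holds without log-concavity (Theorem~\ref{thm:regular}).

(ii) For arbitrary voters, we characterize the distance to linear realizability up to a constant factor (Corollary~\ref{cor:par}).

(iii) We give a polynomial-time linear rule that is always PO and competes with every reward with slack, however large the slack (Theorem~\ref{thm:alg}). For these features, this answers the question of \citet{nasipuri} up to a constant factor and a sampling error, against a stronger benchmark than the best linear reward.

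(iv) Dropping either the smoothness or the connectivity of $\mu$ allows the largest possible gap between linear and nonlinear rewards (Theorem~\ref{thm:lower}).

\subsection{Related Work}
The rule LCPO of \citet{ge} is PO and returns the majority ranking when that ranking is linear. Its guarantees do not bound the number of violations on other profiles. \citet{hollender} show that loss-based rules over polynomial rewards still fail the axioms, and recover PO under uniform coverage of comparisons. \citet{nasipuri} bound the total slack needed at a given margin. That quantity shrinks with the margin, so we count comparisons instead. \citet{dong} study how the choice of representation changes the loss caused by cycles. None of these works bounds the violations of linear rewards by those of unrestricted rewards.

In the exact case, it is classical that monotone, translation-invariant orders are governed by a linear functional \citep{blackwell}; see also \citet{harsanyi}. Theorem~\ref{thm:main} is a robust form of this principle, and an ordinal analogue of the linearity test of \citet{blr}. The closest quantitative results we know concern Gaussian noise stability. For Gaussian features, the probability that three random candidates form a cycle is proportional to the deficit of the majority function in Borell's inequality at correlation $1/2$. The robust Borell inequalities \citep{mossel,eldan,heilman} then imply that if some reward has violation rate $\varepsilon$, some linear reward has rate of order $\sqrt\varepsilon$. This gives no bounded ratio, and it is specific to Gaussians. We obtain the optimal order $\varepsilon$ by a different argument.

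We borrow several tools. That Copeland scores approximate a minimum feedback arc set is due to \citet{coppersmith}, building on \citet{diaconis}. Differentiating a convolution through the score of the density is how \citet{johnson} treat approximately additive functions. We use the halfspace learner of \citet{abl}, and also their idea of localizing to a thin band. Our proof of Lemma~\ref{lem:sse} adapts arguments of \citet{wang} and \citet{bobkov}; a related entropy inequality is in \citet{alz}.

\section{Social Choice Axioms and Feature Distributions}
Let $\mathcal M$ be the set of pairs $(a,b)$ of candidates with $a\succ b$, and let $\mathcal U\subseteq\mathcal M$ be the unanimous pairs. A reward \emph{violates} $(a,b)$ if $r(x_a)\le r(x_b)$. It is PO if it violates no pair of $\mathcal U$. Following \citet{ge}, a linear rule is PMC if it violates no pair of $\mathcal M$ whenever some linear reward achieves this.

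Let $\viol_m(r)$ be the fraction of $\mathcal M$ violated by $r$. For distinct features, $\FAS_m:=\min_r\viol_m(r)$ is the density of a minimum feedback arc set, and it is exactly what unlimited slack can achieve. For unseen responses, let $X,Y\sim\mu$ be independent and put
\[
\viol(r):=2\,\PP\big(X\succ Y,\ r(X)\le r(Y)\big),\qquad
\OPT:=\inf_r\viol(r),\qquad \LIN:=\min_{|\theta|=1}\viol(r_\theta).
\]
Here $|\cdot|$ is the Euclidean norm. All our distributions have densities, so $\OPT\le\LIN\le1/2$. Both quantities are invariant under affine changes of coordinates.

\begin{definition}
Let $\mu$ have a positive $C^1$ density $p=e^{-V}$, let $S=\nabla V$, and let $\kappa\ge1$. We call $\mu$ \emph{$\kappa$-well-conditioned} if $V$ is $C^2$ and $I\preceq\nabla^2V\preceq\kappa I$. We call it \emph{$\kappa$-regular} if
\begin{align}
\E\ip{v}{S(X)}^2&\le\kappa&&\text{for all unit vectors $v$}&&\text{(smoothness)},\label{eq:smooth}\\
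\min_{z\in\R}\E|h(X)-z|&\le2\,\E|\nabla h(X)|&&\text{for all Lipschitz $h$}&&\text{(connectivity)}.\label{eq:cheeger}
\end{align}
In both cases it suffices that the conditions hold after an invertible affine change of coordinates.
\end{definition}

Every nondegenerate Gaussian is $1$-well-conditioned, whatever its covariance. Well-conditioned distributions are regular, but regularity requires no convexity. Throughout, $c$ and $C$ denote positive constants that depend only on $\kappa$ and may change from line to line.

\section{Linear Rewards Are Nearly Optimal}\label{sec:main}

\begin{theorem}[Slack gains only a constant factor]\label{thm:main}
Let $\mu$ be $\kappa$-well-conditioned on $\R^d$. For any linear voters $\theta_1,\dots,\theta_n$ there are weights $w_i\ge0$ such that $\theta=\sum_iw_i\theta_i$ is nonzero and
\[
\viol(r_\theta)\le C\cdot\OPT .
\]
In particular $\LIN\le C\cdot\OPT$, and $r_\theta$ respects every unanimous comparison in $\R^d$.
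\end{theorem}

The inequality $\LIN\le C\cdot\OPT$ uses only that $x\succ y$ is determined by $x-y$. It therefore also covers weighted majorities and populations of noisy Bradley--Terry voters with linear rewards. The theorem extends to any density within a factor $\Lambda$ of a well-conditioned one, with constant $C\Lambda^4$, because every violation rate changes by a factor of at most $\Lambda^2$.

\begin{theorem}[Regular features]\label{thm:regular}
If $\mu$ is $\kappa$-regular and the voters are linear, then $\LIN\le C\cdot\OPT^{1/10}$.
\end{theorem}

\noindent\emph{Proof Sketch.}
Consider the Copeland score $G(x)=\PP(x\succ Y)$. Moving $x$ has the same effect as moving its opponent in the opposite direction, so $\nabla G(x)=-\E[\one[x\succ Y]S(Y)]$. If the majority is nearly transitive, candidates with equal scores beat nearly the same opponents. Hence $\nabla G$ is nearly a function of $G$. A gradient has no curl, and this forces its direction to be nearly constant. Theorem~\ref{thm:regular} follows.

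The loss in this argument comes from the unboundedness of $S$. To remove it, suppose that $D=\LIN$ is much larger than $\OPT$. The errors of the best linear reward depend only on $x-y$, so they cannot be caused by a small set of badly misplaced candidates. We deduce that almost all of them lie in a band of width $O(D)$ around its indifference hyperplane. Inside this band, the loss depends only on the ratio $D/\OPT$, and only logarithmically. The gradient argument then finds a linear reward with fewer than $D$ violations, a contradiction. Complete proofs are in Appendix~\ref{app:main}.

\subsection{Certificate of Approximate Linear Realizability}
Now let the voters have arbitrary measurable preferences, such that for almost every pair exactly one of $x\succ y$ and $y\succ x$ holds. A second obstruction appears. If $x-y=x'-y'$ while $x\succ y$ and $y'\succ x'$, every linear reward errs on one of the two pairs. Let $(X',Y')$ be a copy of $(X,Y)$ that has the same difference and is conditionally independent of it given that difference. Let $\PAR$ be the probability that the majority orders these two pairs differently.

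\begin{corollary}[Cycles and parallelograms]\label{cor:par}
If $\mu$ is $\kappa$-well-conditioned, then for arbitrary voters
\[
\max\{\OPT,\ \PAR/2\}\ \le\ \LIN\ \le\ C\,(\OPT+\PAR).
\]
\end{corollary}

For comparison, on a finite candidate set in general position, the exact certificate of \citet{nasipuri} involves at least $d+2$ candidates. For the distribution as a whole, and apart from cycles, four points suffice in every dimension.

\section{Computing the Linear Reward}\label{sec:alg}
We use Theorem~1.1 of \citet{abl}. There are absolute constants $c_*,\alpha_*>0$ and an algorithm with the following property. Let $\alpha<\alpha_*$, let the examples be isotropic log-concave, and suppose their labels differ from $\sign\ip{\theta^*}{\cdot}$ with probability less than $c_*\alpha$. Then, with probability $1-\delta$, the algorithm returns a unit vector whose halfspace differs from that of $\theta^*$ with probability at most $\alpha$. It uses $\mathrm{poly}(d,1/\alpha,1/\delta)$ time and samples.

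Our rule takes an accuracy $\delta\in(0,1)$. It needs no knowledge of $\mu$ or $\kappa$.
\begin{enumerate}
\item If some $\theta$ has $\ip{\theta}{x_a-x_b}\ge1$ for all $(a,b)\in\mathcal M$, return it.
\item Split the candidates into disjoint pairs. Use half of the pairs to whiten the feature differences. Label the other differences by majority and run the learner, with confidence $\delta/4$, for each $\alpha=2^{-j}$ in $[\delta,\alpha_*)$. List the outputs together with the zero vector, skipping any run that cannot be completed.
\item In the whitened coordinates, project each listed vector onto the cone
\[
\mathcal Q=\{\theta:\ip{\theta}{x_a-x_b}\ge0\ \text{ for all }(a,b)\in\mathcal U\}.
\]
Add a vector of norm at most $\delta$ from the interior of $\mathcal Q$ that leaves no ties. Return the result with the smallest $\viol_m$.
\end{enumerate}

\begin{theorem}[An efficient rule that competes with slack]\label{thm:alg}
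On every profile of linear voters, the rule runs in polynomial time and satisfies PO and PMC. If the features are $m\ge C\cdot\mathrm{poly}(d,1/\delta)$ independent draws from a $\kappa$-well-conditioned distribution, then with probability at least $1-\delta$ its output $\hat\theta$ satisfies
\[
\max\{\viol_m(r_{\hat\theta}),\ \viol(r_{\hat\theta})\}\ \le\ C\,(\FAS_m+\delta).
\]
\end{theorem}

The learner by itself competes only with linear rewards and ignores PO. Theorem~\ref{thm:main} supplies both the stronger benchmark and the fact that the projection in Step~3 is affordable. The proof is in Appendix~\ref{app:alg}.

\section{When Slack Does Help}\label{sec:lower}
Neither half of regularity can be omitted.

\begin{theorem}[Both assumptions are needed]\label{thm:lower}
For every $\delta>0$ there are linear voters with $\OPT\le\delta$ and $\LIN\ge\frac12-\delta$ in each of the following settings.
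\begin{enumerate}
\item[(a)] $\mu$ is a mixture of standard Gaussians in $\R^2$, and so satisfies \eqref{eq:smooth}.
\item[(b)] $\mu$ is log-concave, has covariance proportional to the identity, and satisfies \eqref{eq:cheeger}.
\end{enumerate}
\end{theorem}

In (b), a candidate is a uniform point of a high-dimensional cube, and its features are its coordinates minus their average. The discarded average is uncorrelated with every linear reward. Yet the sharp boundary of the cube lets one recover it from the extreme coordinates, and this remains possible for the difference of two candidates. A majority of linear voters can carry out the recovery. The proof is in Appendix~\ref{app:lower}.

\section{Discussion and future work}
For linear voters and well-conditioned features, no enlargement of the reward class reduces majority violations by more than a constant factor, and exact PO costs no more than that. We have not optimized the constant, and the one our proof gives is large. What is its best value for Gaussian features, and is it polynomial in $\kappa$ in general? Can the exponent in Theorem~\ref{thm:regular} be raised to $1$? What remains true when responses are compared only within a prompt, and their distribution changes with the prompt?

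\appendix
\section{Deferred Proofs from Section~\ref{sec:main}}\label{app:main}

\subsection{Preliminaries}
We work in coordinates in which the assumptions hold and $\E X=0$. Put $U=X-Y$. For a vector-valued quantity such as $S$, write $S_v=\ip{v}{S}$. A function with no argument inside an expectation is evaluated at $X$.

A \emph{rank function} is a function $g$ such that $g(X)$ is uniform on $[0,1]$. Breaking the ties of a reward by the first coordinate and taking quantiles gives a rank function with no more violations. For measurable $F:\R^d\to[0,1]$, define
\[
\err(F,h)=\E\big|F(U)-\one[h(X)>h(Y)]\big|.
\]
Let $\OPT(F)$ be its infimum over rank functions and $\LIN(F)$ its minimum over $r_\theta$ with $|\theta|=1$. For linear voters, $\one[x\succ y]=F(x-y)$ for some $F$, and these quantities equal $\OPT$ and $\LIN$.

We say that $h$ and $h'$ \emph{disagree} if $\sign(h(X)-h(Y))\ne\sign(h'(X)-h'(Y))$, where $\sign0=0$. Let $\dis(h,h')$ be the probability of this event.

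\begin{lemma}\label{lem:foot}
If $h(X)$ has density at most $b$, then for every $h'$ and every measurable set $\Sigma$,
\[
\PP(h,h'\text{ disagree};\ X,Y\in\Sigma)\le2\,\E\big[\min\{1,4b|h-h'|\};\ X\in\Sigma\big].
\]
\end{lemma}
\begin{proof}
Disagreement implies that $|h(X)-h(Y)|$ is at most $2|h-h'|(X)$ or at most $2|h-h'|(Y)$. In the first case condition on $X$, and in the second on $Y$.
\end{proof}

For regular $\mu$, the gradient $\nabla p=-pS$ is integrable. Hence $\E S=0$, and for unit $\theta$ the density of $\ip{\theta}{X}$ is at most $\E|S_\theta|\le\sqrt\kappa$. For well-conditioned $\mu$ we use three standard facts. The first and third imply regularity.

\begin{itemize}
\item[(F1)] Inequality \eqref{eq:cheeger} holds for $\mu$, and for $\mu$ conditioned on any slab. This follows from the isoperimetric inequality of \citet{bakry} for potentials with $\nabla^2V\succeq I$, which gives the constant $\sqrt{\pi/2}$. A slab is obtained as a limit of smooth convex penalties.
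\item[(F2)] Marginals of $\mu$ satisfy the same two Hessian bounds, and the density $\rho$ of $U$ satisfies $\frac12I\preceq-\nabla^2\log\rho\preceq\kappa I$. This holds because integration preserves both log-concavity \citep{brascamp} and log-convexity. Consequently, one-dimensional marginals have variance at most $1$ and mode in $[-1,1]$, and marginals of dimension at most two have densities between $ce^{-C|z|^2}$ and $Ce^{-c|z|^2}$.
\item[(F3)] $\E e^{S_v(Y)}\le e^{\kappa|v|^2/2}$. If $v\perp e_1$, this also holds conditionally on $Y_1$. Indeed, integrate $p(y-v)\ge p(y)e^{S_v(y)-\kappa|v|^2/2}$ over $\R^d$ or over a hyperplane.
\end{itemize}

Let $\theta,\theta'$ be unit vectors, and let $B$ be the event that $|\ip{\theta}{X}|\le L$ and $|\ip{\theta}{Y}|\le L$. Then (F2) gives constants $c_1,C$ and a factor $\omega_L=Ce^{-cL^2}$ such that, for all $\sigma>0$,
\begin{gather}
c_1|\theta-\theta'|\le\dis(r_\theta,r_{\theta'})\le C|\theta-\theta'|,\label{eq:angle}\\
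\PP(r_\theta,r_{\theta'}\text{ disagree};\,B^c)\le\omega_L|\theta-\theta'|,\qquad
\PP(|\ip{\theta'}{U}|\le\sigma;\,B^c)\le\omega_L\sigma.\label{eq:tails}
\end{gather}
To see this, project $X$ and $Y$ onto the span of $\theta$ and $\theta'$. Their joint density lies between constant multiples of two spherical Gaussian densities. On $B^c$ it is at most $Ce^{-cL^2}$ times a third. Under a spherical Gaussian, the probability of disagreement is the angle divided by $\pi$, and that of the band is $O(\sigma)$.

\subsection{The gradient of the Copeland score}
Let $\mu$ be regular and $F:\R^d\to[0,1]$. The Copeland score $G(x)=\E F(x-Y)=(F*p)(x)$ takes values in $[0,1]$. It is $C^1$ and Lipschitz, with $\nabla G(x)=-\E[F(x-Y)S(Y)]$.

Call $F$ \emph{generic} if $G(X)$ has no atoms. Let $\Phi$ be the distribution function of $X_1$, and put $q(x)=\Phi(x_1)$. The function $(1-\lambda)F(u)+\lambda\one[u_1>0]$ has score $(1-\lambda)G+\lambda q$. Since $q(X)\ne q(Y)$ almost surely, Fubini's theorem shows that it is generic for almost every $\lambda\in(0,1)$. So an arbitrarily small perturbation makes $F$ generic.

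For generic $F$, let $\Psi$ be the distribution function of $G(X)$. Then $g=\Psi(G)$ is a rank function, and it orders almost every pair as $G$ does. Define
\[
\xi(x,y)=F(x-y)-\one[g(x)>g(y)],\qquad W(t)=-\E[S;\ g<t],\qquad R=\nabla G-W(g).
\]
These definitions give
\begin{equation}\label{eq:R}
G(x)-g(x)=\E\,\xi(x,Y),\qquad R(x)=-\E[\xi(x,Y)S(Y)].
\end{equation}
If a rank function $g_0$ has $\err(F,g_0)\le\varepsilon$, then in the same way $\E|G-g_0|\le\varepsilon$. Lemma~\ref{lem:foot} gives $\dis(g_0,G)\le8\varepsilon$, and so
\begin{equation}\label{eq:xi}
\E|\xi(X,Y)|\le9\varepsilon .
\end{equation}
We measure the errors in \eqref{eq:R} by
\[
\zeta=\E|G-g|+\sup_{|w|=1}\E\big[|R|\,(1+|S_w|)\big].
\]

\begin{lemma}[The gradient has nearly constant direction]\label{lem:rigid}
There is $c_0=c_0(\kappa)\in(0,1)$ with the following property. If $0<\delta<1/4$ and $\zeta\le c_0\delta^5$, then some unit vector $\theta$ satisfies $W_\theta(t)\ge\min\{t,1-t\}/32$ on $[\delta,1-\delta]$. Moreover, if $\Psi(z_0)=1/2$ and
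\[
h(x)=\int_{z_0}^{G(x)}\frac{\one[\delta<\Psi(z)<1-\delta]}{W_\theta(\Psi(z))}\,dz,
\]
then $\E\big[|\nabla h-\theta|;\ \delta<g<1-\delta\big]\le C\zeta/\delta^2$.
\end{lemma}

\begin{proof}
\emph{Step 1: $W$ does not vanish.} By \eqref{eq:smooth} and Cauchy--Schwarz, $|W(t)-W(t')|\le\sqrt{\kappa|t-t'|}$ and $|W|\le\sqrt\kappa$. Fix $t\in[\delta,1-\delta]$, and put $\bar t=\min\{t,1-t\}$ and $s=\bar t^{\,2}/(2048\kappa)$. Let $\chi$ clip a number to $[t-s,t+s]$. Then $\chi(g)$ takes each of the two end values with probability at least $\bar t/2$, so $\min_z\E|\chi(g)-z|\ge s\bar t$.

On the event $|G-t|<s$, either $|g-t|<2s$ or $|G-g|>s$. The latter has probability at most $\zeta/s$. Applying \eqref{eq:cheeger} to $\chi(G)$ gives
\[
s\bar t-\zeta\le2\,\E\big[|\nabla G|;\ |G-t|<s\big]\le2\zeta+8s\big(|W(t)|+\sqrt{2\kappa s}\big)+2\sqrt\kappa\,\zeta/s.
\]
Here $8\sqrt{2\kappa s}=\bar t/4$, and for small $c_0$ the terms involving $\zeta$ total at most $s\bar t/4$. Hence $|W(t)|\ge\bar t/16$.

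\emph{Step 2: $W$ barely turns.} Put $\theta=W(\frac12)/|W(\frac12)|$, and let $v\perp\theta$ be a unit vector. Every Lipschitz function $H$ satisfies $\int(\partial_vH\,\partial_\theta p-\partial_\theta H\,\partial_vp)=0$. This is integration by parts when $p$ is smooth and compactly supported, and it follows in general by approximating $p$ in $W^{1,1}$. Let $k$ be continuous, and take for $H$ a primitive of $k\circ\Psi$ composed with $G$. We obtain
\[
\E\big[k(g)\,(\partial_vG\;S_\theta-\partial_\theta G\;S_v)\big]=0 .
\]
The left side is the integral of $k$ against a finite signed measure, so the identity extends to bounded Borel $k$. Substitute $\nabla G=W(g)+R$. Since $W$ is absolutely continuous with $W'(t)=-\E[S\mid g=t]$, we get
\begin{equation}\label{eq:curl}
\Big|\int_0^1k\,(W_\theta W_v'-W_vW_\theta')\,dt\Big|\le2\zeta\sup|k| .
\end{equation}
Let $T$ be the largest subinterval of $[\delta,1-\delta]$ that contains $\frac12$ and on which $W_\theta\ge|W|/2$. For $t\in T$, take $k=W_\theta^{-2}$ between $\frac12$ and $t$, and $k=0$ elsewhere. On that range the integrand in \eqref{eq:curl} is $(W_v/W_\theta)'$, and $W_v(\frac12)=0$. Since $v$ was arbitrary,
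\begin{equation}\label{eq:dir}
\big|W(t)/W_\theta(t)-\theta\big|\le2048\,\zeta/\delta^2\qquad(t\in T).
\end{equation}
For small $c_0$ this is at most $1$, so $W_\theta\ge|W|/\sqrt2>|W|/2$ on $T$. By continuity, $T=[\delta,1-\delta]$.

\emph{Step 3.} Where $\delta<g<1-\delta$, we have $\nabla h=(W(g)+R)/W_\theta(g)$. The last claim follows from \eqref{eq:dir}, $W_\theta\ge\delta/32$ and $\E|R|\le\zeta$.
\end{proof}

Since $h$ is a nondecreasing function of $G$, almost surely $r_\theta$ disagrees with $h$ whenever it disagrees with $G$.

\begin{proof}[Proof of Theorem~\ref{thm:regular}]
We show that $\LIN(F)\le C\,\OPT(F)^{1/10}$ for every $F:\R^d\to[0,1]$. We may assume that $F$ is generic. Take $\varepsilon\in(\OPT(F),2)$. By \eqref{eq:smooth} and \eqref{eq:R}, $|R(x)|^2\le\kappa\,\E|\xi(x,Y)|$. With \eqref{eq:xi} and Cauchy--Schwarz, this gives $\zeta\le C\sqrt\varepsilon$.

Choose $\delta=C\varepsilon^{1/10}$ so that $\zeta\le c_0\delta^5$. If $\delta\ge1/4$ there is nothing to prove. Otherwise apply Lemma~\ref{lem:rigid}. Outside $\{\delta<g<1-\delta\}$ we have $\nabla h=0$ almost everywhere, so $\E|\nabla h-\theta|\le C\delta$. By \eqref{eq:cheeger}, $\E|h-r_\theta-z|\le C\delta$ for some $z$. Lemma~\ref{lem:foot} now gives $\dis(r_\theta,G)\le C\delta$, and so $\err(F,r_\theta)\le9\varepsilon+C\delta$.
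\end{proof}

For the rest of this appendix, $\mu$ is well-conditioned. On a bounded slab we can then obtain a bound that is linear in $\zeta$.

\begin{lemma}[Linear bound on a slab]\label{lem:slab}
For each $L\ge2$ there is $C_L$, depending only on $\kappa$ and $L$, with the following property. If $F$ is generic and $\zeta\le1/C_L$, then for some unit vector $\theta$,
\[
\PP\big(G,r_\theta\text{ disagree};\ |\ip{\theta}{X}|\le L,\ |\ip{\theta}{Y}|\le L\big)\le C_L\zeta.
\]
\end{lemma}

\begin{proof}
We apply Lemma~\ref{lem:rigid} with a small $\delta$ depending only on $\kappa$ and $L$. The function $h$ has a minimum $h_-$ and a maximum $h_+$, and $h_-<h<h_+$ exactly when $\delta<g<1-\delta$.

We first show that this range is long. By (F3) and Jensen's inequality, $|W(t)|\le\bar t\sqrt{2\kappa\log(1/\bar t)}$. Since $\E|G-g|\le\zeta$, we have $|\Psi(z)-z|\le2\sqrt\zeta\le\delta/2$ on $[0,1]$. Therefore
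\[
\min\{h_+,-h_-\}\ge c\int_{2\delta}^{1/4}\frac{dy}{y\sqrt{\log(1/y)}},
\]
which tends to infinity as $\delta\to0$. Fix $\delta$ so that it exceeds $L+132$.

Let $\Sigma=\{|r_\theta|\le L\}$, and let $f$ be $h-r_\theta$ clipped to $[-132,132]$. At a point of $\Sigma$ with $|h-r_\theta|<132$ we have $h_-<h<h_+$. At almost every other point of $\Sigma$ we have $\nabla f=0$. So $\E[|\nabla f|;\Sigma]\le C\zeta/\delta^2$. By (F1), there is $z$ with
\[
\E[|f-z|;\Sigma]\le C\zeta/\delta^2\le1/4,
\]
where the last inequality holds if $C_L$ is large.

With probability at least $1/4$, both $\frac14\le g\le\frac34$ and $|r_\theta|\le2$. On this event $|h|\le128$, so $|f|\le130$. Hence $|z|\le131$. It follows that $\min\{1,|h-r_\theta-z|\}\le|f-z|$ everywhere. Lemma~\ref{lem:foot}, applied to $r_\theta$ and $h-z$, finishes the proof.
\end{proof}

\subsection{Localization}
Let $\PP_t$ be the law of $(X,Y)$ given $U_1=t$. The next lemma says that the difference of two candidates rarely reveals that one of them belongs to a given small set.

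\begin{lemma}[Small sets are hidden by differences]\label{lem:sse}
Let $A\subseteq\R^d$ be measurable, $\beta(u)=\PP(X\in A\mid U=u)$ and $s=1/(4\kappa+1)$. For every $t$,
\[
\PP_t\big(\beta(U)\ge\tfrac14\big)\le\big(16\,\PP_t(X\in A)\big)^{1+s}.
\]
\end{lemma}

\begin{proof}
Given $U=u$, the density of $X$ is $p_u(x)=p(x)p(x-u)/\rho(u)$. Since $\nabla^2V\preceq\kappa I$ and $\rho$ is log-concave, $p_u^2\le e^{\kappa|u-u'|^2}p_{u'}\,p_{2u-u'}$ for all $u,u'$. Take square roots, integrate over $A$, and use Cauchy--Schwarz. This gives $\beta(u')\ge\beta(u)^2e^{-\kappa|u-u'|^2}$.

Let $u,u'$ lie in the hyperplane $\{u_1=t\}$, with $\beta(u)\ge\frac14$, and put $z=(1-s)u+su'$. By the last inequality and (F2),
\[
16\,\beta(z)\ge e^{-\kappa s^2|u-u'|^2},\qquad \rho(z)\ge\rho(u)^{1-s}\rho(u')^s\,e^{s(1-s)|u-u'|^2/4}.
\]
The exponents cancel by the choice of $s$, so $16\beta(z)\rho(z)\ge\rho(u)^{1-s}\rho(u')^s$. The Pr\'ekopa--Leindler inequality on the hyperplane gives $16\int\beta\rho\ge(\int_{\beta\ge1/4}\rho)^{1-s}(\int\rho)^s$. That is, $16\,\PP_t(X\in A)\ge\PP_t(\beta(U)\ge\frac14)^{1-s}$. Raise both sides to the power $1+s$ and use $1-s^2\le1$.
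\end{proof}

\begin{lemma}[The errors lie in a thin band]\label{lem:local}
There is $\gamma=\gamma(\kappa)>0$ with the following property. Let $F$ take values in $\{0,1\}$, let $\mathcal E=\{u:F(u)\ne\one[u_1>0]\}$, and let $D=\PP(U\in\mathcal E)>0$. Suppose a rank function $g_0$ has $\err(F,g_0)=\varepsilon\le D$. Then for $1\le K\le1/D$,
\[
\PP(U\in\mathcal E,\ |U_1|>KD)\le2\varepsilon+CDK^{-\gamma}.
\]
\end{lemma}

\begin{proof}
Put $\varphi=|g_0-q|$. Both $g_0$ and $q$ are rank functions, so $\E\varphi\le\dis(g_0,q)\le2D$. Define
\[
J=\{|q(X)-q(Y)|\le2\varphi(X)\},\qquad J'=\{|q(X)-q(Y)|\le2\varphi(Y)\}.
\]
Then $\PP(J)\le8D$. For a number $\ell\ge1$ chosen below, let $O$ be the event that one of $X_1,Y_1$ is above $\ell$ and the other is below $-\ell$. On $J\cap O$ we have $\varphi(X)\ge c$ and $|Y_1|>\ell$. By independence, $\PP(J\cap O)\le CDe^{-c\ell^2}$.

Let $Z$ be the union of $J\cap O$, $J'\cap O$ and $\{F(U)\ne\one[g_0(X)>g_0(Y)]\}$. If $U\in\mathcal E$ and the last of these events fails, then $g_0$ and $q$ disagree, so $J$ or $J'$ occurs. Thus each $u\in\mathcal E$ satisfies at least one of
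\[
\PP(Z\mid U=u)\ge\tfrac12,\qquad \PP(J\setminus O\mid U=u)\ge\tfrac14,\qquad \PP(J'\setminus O\mid U=u)\ge\tfrac14.
\]
The first case has probability at most $2\PP(Z)$. The other two are symmetric under exchanging $X$ and $Y$. Given $U_1=t$, we have $Y_1=X_1-t$, so $J\setminus O$ has the form $\{X\in A_t\}$. Apply Lemma~\ref{lem:sse} to $A_t$, integrate over $|t|>KD$, and use $\PP(J)\le8D$. This yields
\begin{equation}\label{eq:band}
\PP(U\in\mathcal E,\ |U_1|>KD)\le2\varepsilon+CDe^{-c\ell^2}+CD\sup_{|t|>KD}\PP_t(J\setminus O)^s.
\end{equation}
It remains to bound the supremum. Write $e^{-V_1}$ for the density of $X_1$ and $z^*\in[-1,1]$ for its mode.

\emph{Case 1: $|t|\ge3(1+\kappa)\ell$.} We bound $\PP_t(O^c)$, and by symmetry we may take $t>0$. Under $\PP_t$, the density of $Y_1$ is proportional to $e^{-V_1(y)-V_1(y+t)}$. Its mode $y^*$ solves $V_1'(y^*)+V_1'(y^*+t)=0$. Since $1\le V_1''\le\kappa$, both $z^*-y^*$ and $y^*+t-z^*$ are at least $t/(1+\kappa)$. So $y^*\le-2\ell$ and $y^*+t\ge2\ell$. The density is at most $Ce^{-(y-y^*)^2}$, and therefore $\PP_t(O^c)\le Ce^{-\ell^2}$.

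\emph{Case 2: $KD<|t|<3(1+\kappa)\ell$.} By (F2), the law of $X$ under $\PP_t$ has density at most $Ce^{C\ell^2}$ with respect to $\mu$. Let $b\ge1$. If $|x_1|\le b$, then $|\Phi(x_1)-\Phi(x_1-t)|\ge ce^{-Cb^2}KD$, because $KD\le\min\{|t|,1\}$. Markov's inequality for $\varphi$ gives
\[
\mu(A_t)\le Ce^{-cb^2}+Ce^{Cb^2}/K .
\]
Take $b^2=1+c'\log K$ with $c'$ small. Then $\mu(A_t)\le CK^{-\gamma_1}$ for some $\gamma_1(\kappa)>0$, and so $\PP_t(J\setminus O)\le Ce^{C\ell^2}K^{-\gamma_1}$.

Finally take $\ell^2=1+c''\log K$, with $c''$ so small that this last bound is at most $CK^{-\gamma_1/2}$. The last two terms of \eqref{eq:band} are then at most $CDK^{-\gamma}$.
\end{proof}

\begin{lemma}[The loss inside a band]\label{lem:zeta}
Let $F$ be generic, with $F(u)=\one[u_1>0]$ whenever $|u_1|>\tau$. If $\err(F,g_0)\le\varepsilon$ for a rank function $g_0$, where $0<\varepsilon\le\tau$, then $\zeta\le C\varepsilon\log^2(e\tau/\varepsilon)$.
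\end{lemma}

\begin{proof}
We have $|G(x)-q(x)|\le\PP(|x_1-Y_1|\le\tau)\le C\tau$ for all $x$, and $\Phi$ is $C$-Lipschitz. So $\xi(X,Y)$ vanishes almost surely outside an event $N=\{|q(X)-q(Y)|\le C\tau\}$. Given either $X$ or $Y$, this event has probability at most $C\tau$.

Let $v(x)$ be the unit vector along the component of $R(x)$ orthogonal to $e_1$, or zero if that component vanishes. Fix a unit vector $w$, and put
\[
A_1=S_{e_1}(Y),\qquad A_2=\ip{v(X)}{S(Y)},\qquad A_3=S_w(X).
\]
By \eqref{eq:R},
\[
\E\big[|R|(1+|S_w|)\big]\le\E\big[|\xi|\,(|A_1|+|A_2|)(1+|A_3|)\big]\le C\,\E\big[|\xi|\,(1+A_1^2+A_2^2+A_3^2)\big].
\]
By (F3), $\E[e^{|A_i|};N]\le C\tau$ for each $i$. For $A_1$ we condition on $Y$, and for $A_3$ on $X$. For $A_2$ we condition on $(X,Y_1)$, which determines $N$, and use $v(X)\perp e_1$. Splitting according to whether $|A_i|\le\lambda$ and using \eqref{eq:xi}, we get $\E[|\xi|A_i^2]\le9\lambda^2\varepsilon+C\tau e^{-\lambda/2}$. Take $\lambda=2\log(e\tau/\varepsilon)$, and recall that $\E|G-g|\le9\varepsilon$.
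\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
\paragraph{The constant factor.} We first prove that
\begin{equation}\label{eq:main}
\LIN(F)\le C\,\OPT(F)\qquad\text{for every measurable }F:\R^d\to\{0,1\}.
\end{equation}
Let $D=\LIN(F)$. We may assume that $D>0$ and, after a rotation, that $e_1$ attains it. We choose three constants in order, each depending only on $\kappa$. First choose $K_0\ge1$ so that the term $CDK_0^{-\gamma}$ in Lemma~\ref{lem:local} is at most $D/10$. Next choose $L\ge2$ so that $\omega_L\le c_1/2$ and $\omega_L(K_0+3/c_1)\le1/10$. Finally, $K\ge K_0$ will be large in terms of $\kappa$ and $L$.

If $D>1/K$, the proof of Theorem~\ref{thm:regular} gives $\OPT(F)\ge cD^{10}\ge cK^{-9}D$. So assume $D\le1/K$. It suffices to rule out a rank function $g_0$ with $\varepsilon:=\err(F,g_0)\le DK^{-\gamma}$. Suppose that one exists.

Let $F'$ equal $F$ where $|u_1|\le KD$ and $\one[u_1>0]$ elsewhere. Perturb it slightly, as above, to make it generic; this does not change it outside the band. By Lemma~\ref{lem:local}, both $\E|F(U)-F'(U)|$ and $\err(F',g_0)$ are at most $\varepsilon':=CDK^{-\gamma}$, and $\varepsilon'\le KD$ for large $K$. Lemma~\ref{lem:zeta}, with $\tau=KD$, shows that $F'$ has
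\[
\zeta\le CDK^{-\gamma}\log^2(eK).
\]
For large $K$, Lemma~\ref{lem:slab} applies to $F'$ and gives a unit vector $\theta$. With $B$ as in \eqref{eq:tails}, and using \eqref{eq:xi},
\begin{equation}\label{eq:inside}
\PP\big(F(U)\ne\one[\ip{\theta}{U}>0];\ B\big)\le10\varepsilon'+C_L\zeta\le D/10 .
\end{equation}
We also take $K$ large enough that $2\varepsilon\le D/10$.

By \eqref{eq:angle}, \eqref{eq:tails} and \eqref{eq:inside},
\[
c_1|\theta-e_1|\le\dis(r_\theta,r_{e_1})\le D+D/10+\omega_L|\theta-e_1|,
\]
so $|\theta-e_1|\le3D/c_1$. An error of $r_\theta$ outside $B$ is either an error of $r_{e_1}$ or a disagreement between the two. Hence
\begin{align*}
\err(F,r_\theta)&\le\tfrac{D}{10}+\PP(U\in\mathcal E,\ |U_1|>K_0D)+\PP(|U_1|\le K_0D;\ B^c)+\omega_L|\theta-e_1|\\
&\le\tfrac{D}{10}+\big(2\varepsilon+\tfrac{D}{10}\big)+\omega_L(K_0+3/c_1)D\ \le\ \tfrac25D .
\end{align*}
This contradicts the minimality of $D$ and proves \eqref{eq:main}.

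\paragraph{Pareto optimality.} Now let $F$ be the majority of linear voters, with $e_1$ and $D\ge0$ as above. Let $\bar\theta$ be the projection of $e_1$ onto the cone generated by $\theta_1,\dots,\theta_n$, and let $a=|e_1-\bar\theta|\le1$. We claim that $a\le CD$.

Assume $a>0$ and put $v=(e_1-\bar\theta)/a$. Then $v_1=a$ and $\ip{v}{\theta_i}\le0$ for all $i$, so $F(u+v)\le F(u)$ for all $u$. On the other hand, $\one[u_1>0]$ increases from $u$ to $u+v$ whenever $-a<u_1\le0$. For such $u$, one of $u$ and $u+v$ lies in $\mathcal E$. Let $A=\{(x,y):-a<x_1-y_1\le0\}$. This band is disjoint from its translate, so
\[
\int_A\min\{p(x),p(x+v)\}\,p(y)\le D,\qquad \int_A\max\{p(x),p(x+v)\}\,p(y)\le\PP(|U_1|\le a)\le Ca.
\]
The upper Hessian bound gives $\sqrt{p(x)p(x+v)}\ge e^{-\kappa/8}p(x+v/2)$. By Cauchy--Schwarz,
\[
ca\le e^{-\kappa/8}\,\PP(|U_1|<a/2)\le\int_A\sqrt{p(x)p(x+v)}\,p(y)\le\sqrt{D\cdot Ca},
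\]
which proves the claim.

If $\bar\theta\ne0$, then \eqref{eq:angle} gives $\viol(r_{\bar\theta})\le D+Ca\le CD$. If $\bar\theta=0$, then $a=1$, so $D\ge c$ and any single voter will do. Together with \eqref{eq:main}, this proves the theorem. \qed

\begin{proof}[Proof of Corollary~\ref{cor:par}]
A linear reward orders $(X,Y)$ and $(X',Y')$ alike, so $\PAR\le2\,\LIN$. For the upper bound, let $\pi(u)=\PP(X\succ Y\mid U=u)$ and $F=\one[\pi>\frac12]$. Then
\[
\PP\big(F(U)\ne\one[X\succ Y]\big)=\E\min\{\pi(U),1-\pi(U)\}\le\E\,2\pi(U)(1-\pi(U))=\PAR .
\]
So $\OPT(F)\le\OPT+\PAR$ and $\LIN\le\LIN(F)+\PAR$. Apply \eqref{eq:main}.
\end{proof}

\section{Deferred Proofs from Section~\ref{sec:alg}}\label{app:alg}
\begin{proof}[Proof of Theorem~\ref{thm:alg}]
Step~1 gives PMC, and its output is PO because $\mathcal U\subseteq\mathcal M$. Any voter's vector lies in the interior of $\mathcal Q$, so Step~3 is well defined. Its output satisfies the constraints of $\mathcal Q$ strictly and is therefore PO. Apart from the learner, the rule needs only linear algebra and linear and convex quadratic programming.

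Each sampling estimate below fails with probability at most $\delta/10$ once $m\ge C\cdot\mathrm{poly}(d,1/\delta)$.

\paragraph{Uniform convergence.} The rate $\viol_m$ is the average, over all maximum matchings of the candidates, of the violation rate on the matching. The pairs of a matching are independent. Jensen's inequality and the VC bound for halfspaces give $\E\sup_\theta|\viol_m(r_\theta)-\viol(r_\theta)|\le C\sqrt{d/m}$. So we may assume that this supremum is at most $\delta$. This settles the case in which Step~1 returns.

\paragraph{The benchmark.} Fix an ordering of the candidates that attains $\FAS_m$. Let $g_a$ be the fraction of the other candidates placed below $a$, and $\hat G_a$ the fraction that $a$ beats. Then $\frac1m\sum_a|\hat G_a-g_a|\le\FAS_m$. Let $G(x)=\PP(x\succ Y)$. By Hoeffding's inequality we may assume $|\hat G_a-G(x_a)|\le\delta$ for all $a$. At most $4t(m-1)$ candidates $b\ne a$ have $|g_a-g_b|\le2t$. The argument of Lemma~\ref{lem:foot} therefore gives $\viol_m(G)\le9\,\FAS_m+8\delta$. Since $G$ does not depend on the sample, we may also assume $\viol(G)\le\viol_m(G)+\delta$. Hence
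\begin{equation}\label{eq:fas}
\OPT\le9\,(\FAS_m+\delta).
\end{equation}

\paragraph{Whitening.} For any inverse polynomial $\eta$, polynomially many pairs ensure that the whitened difference is $AZ$, where $Z$ is isotropic log-concave and $\|A-I\|_F\le\eta$. By (F2), the potential $H$ of $Z$ has $\nabla^2H\preceq CI$. Since $\E[\nabla H(Z)Z^\top]=I$,
\[
\mathrm{KL}(AZ\,\|\,Z)=\E[H(AZ)-H(Z)]-\log\det A\le\mathrm{tr}(A-I)-\log\det A+C\eta^2\le C\eta^2.
\]
The number $N$ of examples used by the learner does not depend on $\eta$. By Pinsker's inequality, they are within $C\sqrt N\eta\le\delta/10$ in total variation of $N$ isotropic log-concave examples, labeled by the same function. So the learner's guarantee holds up to additive terms of $\delta/10$. Since $cI\preceq\mathrm{Cov}(U)\preceq CI$, inequality \eqref{eq:angle} also holds in the whitened coordinates, with other constants.

\paragraph{The projection.} Let $\theta^*$ be the vector given by Theorem~\ref{thm:main}, normalized in the whitened coordinates. As a nonnegative combination of the voters, it lies in $\mathcal Q$. Put $\nu=\viol(r_{\theta^*})+\delta$. By \eqref{eq:fas}, $\nu\le C(\FAS_m+\delta)$, so we may assume that $\nu$ is below a small constant. Then one run has $\nu<c_*\alpha\le C\nu$. With probability at least $1-\delta/2$, its output $w$ satisfies $\dis(r_w,r_{\theta^*})\le C\nu$, and so $|w-\theta^*|\le C\nu$.

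Projection onto $\mathcal Q$ does not increase the distance to $\theta^*$, and the perturbation adds at most $\delta$. By \eqref{eq:angle}, one of the vectors in Step~3 has $\viol\le C\nu$. By uniform convergence, the returned vector has both violation rates at most $C\nu+2\delta$. The failure probabilities total at most $\delta$.
\end{proof}

\section{Deferred Proofs from Section~\ref{sec:lower}}\label{app:lower}
We need a linear version of the theorem of \citet{mcgarvey}. It rests on the classical fact that an odd function on the sphere is determined by its integrals over hemispheres.

\begin{lemma}\label{lem:real}
Let $\mu$ have a density, and let $f$ be an odd measurable $\pm1$-valued function on the unit sphere, defined almost everywhere. For every $\delta>0$, there is an odd number of linear voters whose majority agrees with $f(U/|U|)$ with probability at least $1-\delta$.
\end{lemma}
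\begin{proof}
For $\theta$ uniform on the sphere, $\E_\theta[\sign\ip{\theta}{u}\,\sign\ip{\theta}{u'}]=\frac2\pi\arcsin\ip{u}{u'}$. All odd Taylor coefficients of $\arcsin$ are positive. So an odd $h\in L^2$ that is orthogonal to every $\sign\ip{\theta}{\cdot}$ has $\int h(u)u^{\otimes k}\,du=0$ for all odd $k$, and hence $h=0$. Thus $f$ is an $L^2$ limit of finite sums $\sum_jw_j\sign\ip{\theta_j}{\cdot}$. We may take the $w_j$ rational, and positive after replacing some $\theta_j$ by $-\theta_j$. The signs of these sums converge to $f$ in measure, and $U/|U|$ has a density. Scale the weights to even integers, use them as numbers of voters, and add one arbitrary voter.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
By Lemma~\ref{lem:real}, it suffices in each case to construct the function $f$.

\emph{(a)} Take $z_1,\dots,z_k\in\R^2$ such that no two of the segments joining them are parallel. Linear rewards induce at most $k^2$ strict orders on these points. Order the points by independent uniform scores. By the bounded differences inequality, this order disagrees with a given order on less than a $\frac12-\frac\delta2$ fraction of pairs with probability $e^{-\Omega(\delta^2k)}$. For large $k$, we can therefore fix an order for which this happens with none of the linear orders.

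Choose small disjoint arcs around the directions $\pm(z_i-z_j)$. Define $f$ on them according to the fixed order, and extend it to an odd function. Let $\mu$ be the uniform mixture of the Gaussians $N(Tz_i,I)$. Its score is a conditional expectation of Gaussian scores, so \eqref{eq:smooth} holds with $\kappa=1$. As $T\to\infty$, the direction between draws from two different components lies in the corresponding arc with probability tending to $1$. Ranking candidates by their nearest center therefore gives $\OPT\le1/k+o(1)$. Each linear reward changes sign on at most one pair of opposite arcs, so $\LIN\ge\frac12-\frac\delta2-O(1/k)-o(1)$.

\emph{(b)} Let $\tilde X,\tilde Y$ be independent and uniform on $[-\frac12,\frac12]^N$, and let $\tilde U=\tilde X-\tilde Y$. Write $\mathrm{av}$ for the average of the coordinates. Let $X,Y$ be the orthogonal projections of $\tilde X,\tilde Y$ onto the hyperplane $\{\mathrm{av}=0\}$. Their law $\mu$ is log-concave with covariance $I/12$. It is a $1$-Lipschitz image of a standard Gaussian, so it satisfies \eqref{eq:cheeger}. Note that $\sqrt N\,\mathrm{av}(\tilde U)$ converges in law to $N(0,1/6)$. We compare three things with $\sign\mathrm{av}(\tilde U)$.

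\emph{A nonlinear reward.} Let $r(x)=-(\max_ix_i+\min_ix_i)/2$. Then $r(X)-\mathrm{av}(\tilde X)=r(\tilde X)$, which is $O(1/N)$ in probability. So $r$ orders the pair according to $\sign\mathrm{av}(\tilde U)$ with probability $1-o(1)$.

\emph{The majority.} Write $u_{(1)}\le\dots\le u_{(N)}$ for the sorted coordinates. Fix $J$, put $k_j=4^j$, and define
\[
M(u)=\frac1{2J}\sum_{j=1}^J\big(u_{(k_j)}+u_{(N+1-k_j)}\big),\qquad f=-\sign M .
\]
The function $M$ is odd and positively homogeneous, it is nonzero almost everywhere on the hyperplane, and $-M(U)=\mathrm{av}(\tilde U)-M(\tilde U)$. Each coordinate of $\tilde U$ is within $s\le1$ of a given end of $[-1,1]$ with probability $s^2/2$. Let $\Gamma_k$ and $\Gamma_k'$ be the arrival times of two independent unit-rate Poisson processes. The Poisson limit for extreme order statistics gives, as $N\to\infty$,
\[
\sqrt N\,M(\tilde U)\ \Longrightarrow\ \frac1{\sqrt2\,J}\sum_{j=1}^J\Big(\sqrt{\Gamma_{k_j}}-\sqrt{\Gamma'_{k_j}}\Big).
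\]
Now write
\[
\sqrt{\Gamma_k}-\sqrt k=\frac{\Gamma_k-k}{2\sqrt k}-\frac{(\sqrt{\Gamma_k}-\sqrt k)^2}{2\sqrt k}.
\]
The first terms are centered, and those at $k_i$ and $k_j$ have covariance $2^{-|i-j|}/4$. The subtracted term is nonnegative with mean at most $1/(2\sqrt k)$. So the limit has $L^1$ norm $O(J^{-1/2})$. Taking $J$ large and then $N$ large, $f(U)=\sign\mathrm{av}(\tilde U)$ with probability as close to $1$ as we wish. In particular, $\OPT$ is as small as we wish.

\emph{Linear rewards.} Take any sequence of unit vectors $\theta=\theta^{(N)}$ with $\sum_i\theta_i=0$. The set $H=\{i:|\theta_i|>N^{-1/4}\}$ has at most $\sqrt N$ elements, so its contribution to $\sqrt N\,\mathrm{av}(\tilde U)$ tends to zero in $L^2$. The sums $\sum_{i\notin H}\theta_i\tilde U_i$ and $N^{-1/2}\sum_{i\notin H}\tilde U_i$ are independent of the coordinates in $H$. By Lindeberg's theorem they are jointly Gaussian in every subsequential limit, and their covariance is $-\sum_{i\in H}\theta_i/(6\sqrt N)\to0$. Hence $\ip{\theta}{U}=\ip{\theta}{\tilde U}$ and $\sqrt N\,\mathrm{av}(\tilde U)$ are independent in every subsequential limit. Both are symmetric and log-concave with variance $1/6$, so the limits have no atoms. Their signs therefore agree with probability $\frac12+o(1)$, uniformly in $\theta$. It follows that $\LIN\ge\frac12-\delta$ for large $J$ and $N$.
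\end{proof}

\end{document}
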